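# A Least-Squares Proof of the Equivalence of Two Linear Programs for Motif Finding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum-of-pairs motif finding problem has an integer program with a variable for every pair of substrings from different sequences, and another in which pairs of equal cost are aggregated. Kingsford, Zaslavsky and Singh showed that the linear relaxation of the second, once tightened by an exponential family of constraints, is equivalent to that of the first. Their proof rests on the max-flow min-cut theorem. We give a shorter, self-contained proof of the full equivalence. We fit nonnegative edge variables to the aggregated variables by least squares and show, with a single inequality, that the fit is exact.

## 1 Introduction

Binding sites of a transcription factor tend to resemble one another, and so they can be sought by choosing similar substrings from several DNA sequences. When the sum of the pairwise distances is minimized, this is a minimum-weight clique problem in a multipartite graph. Zaslavsky and Singh [10] modeled it by an integer linear program with one variable per edge. Kingsford, Zaslavsky and Singh [6] grouped the edges at each node by cost, which saves variables when there are few distinct costs. Their main theorem is that, after certain constraints are added, this grouping loses nothing in the linear programming (LP) relaxation.

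The hard direction is to recover edge variables from aggregated ones. This is an instance of Gale's supply–demand theorem [4], the weighted form of Hall's marriage theorem. It is handled in [6] by network flows, and inductive proofs are also known [7]. Closest to our approach are the load-balancing arguments of Hajek [5] and of Bernstein, Holm and Rotenberg [1], which minimize a convex function of the loads over all fractional assignments. We also borrow the use of a least-squares residual as a certificate of infeasibility, as in Dax's proof of Farkas' lemma [3]. Korman, McCann and Seis [8] use quadratic penalties in a similar way to prove transport duality.

Here we minimize the squared error in the aggregation equations, subject only to nonnegativity. If an error remains, the signs of the residuals identify a violated constraint. The proof uses no theorem on flows, matchings or duality. It needs only the existence of a minimum and the derivative of a quadratic. The results themselves are those of [6] and [4]; the contribution is the short argument, which Section 5 compares with the earlier ones.

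## 2 Formal Problem Specification

Let $G=(V,E)$ be a complete $p$-partite graph with finite nonempty parts $V_1,\dots,V_p$ and a real cost $w_{uv}$ on each edge. One node is to be selected from each part so that the edges among the selected nodes have the least total cost. In motif finding, $V_i$ consists of the length-$\ell$ windows of sequence $i$, and $w_{uv}$ is a Hamming distance. We use no special property of these costs.

For a vector $f$ and a set $S$ of its indices, we write $f(S)=\sum_{a\in S}f_a$.

## 3 Integer Programming Formulations

### 3.1 The edge formulation

The program IP1 of [10] has a 0/1 variable $X_u$ for each node and a 0/1 variable $Z_{uv}=Z_{vu}$ for each edge:

$$
\begin{array}{lll}
\text{Minimize} & \sum_{\{u,v\}\in E} w_{uv}Z_{uv} & \\
\text{subject to} & X(V_i)=1 & \text{for all } i,\\
& \sum_{v\in V_j}Z_{uv}=X_u & \text{for all } j \text{ and } u\notin V_j .
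\end{array}
$$

### 3.2 The cost-aggregating formulation

For $i\ne j$, let $A_{ij}$ be the set of triples $(u,j,c)$ such that $u\in V_i$ and $w_{uv}=c$ for some $v\in V_j$. Such a triple is a *bin* of cost $c$. It stands for the edges of cost $c$ from $u$ into $V_j$. The program IP2 of [6] keeps the node variables and has a 0/1 variable $Y_{ujc}$ for each bin:

$$
\begin{array}{lll}
\text{Minimize} & \sum_{i<j}\sum_{(u,j,c)\in A_{ij}} c\,Y_{ujc} & \\
\text{subject to} & X(V_i)=1 & \text{for all } i,\\
& \sum_{c}Y_{ujc}=X_u & \text{for all } j \text{ and } u\notin V_j,\\
& Y_{ujc}\le\sum_{v\in V_j:\,w_{uv}=c}Y_{vic} & \text{for } i<j \text{ and } (u,j,c)\in A_{ij}.
\end{array}
$$

## 4 Linear Programming Relaxations

Each program is relaxed by letting its variables be nonnegative reals. The equality constraints already keep them at most 1. The relaxation of IP1 is called LP1.

### 4.1 Additional constraints

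For $i<j$, the *compatibility graph* $\mathcal C_{ij}$ is the bipartite graph with sides $A_{ij}$ and $A_{ji}$ in which $(u,j,c)$ is joined to $(v,i,c)$ when $w_{uv}=c$. Its edges correspond one-to-one to the edges of $G$ between $V_i$ and $V_j$, and we identify the two. Let $\mathcal N(Q)$ denote the set of neighbors of a set $Q$. The program LP2 is the relaxation of IP2 together with the constraints

$$
Y(Q)\le Y(\mathcal N(Q)) \tag{1}
$$

for all $i<j$ and all $Q\subseteq A_{ij}$ whose bins have a common cost.

The inequalities of IP2 are the cases $|Q|=1$. Bins of different costs have no common neighbor, so adding over costs shows that a solution to LP2 satisfies (1) for *every* $Q\subseteq A_{ij}$.

Given values $Z$ on the edges of a graph, let $\bar Z_a$ be their sum over the edges at node $a$. In the compatibility graphs this is aggregation by cost:

$$
\bar Z_{ujc}=\sum_{v\in V_j:\,w_{uv}=c}Z_{uv}.
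$$

**Theorem 1 ([6]).** *The map $(X,Z)\mapsto(X,\bar Z)$ sends the feasible solutions of LP1 onto the feasible solutions of LP2 and preserves the objective value. In particular, the two programs have the same optimum, and every optimal solution of either yields an optimal solution of the other with the same node variables.*

*Proof.* Let $Z\ge0$. Grouping the edges by cost gives

$$
\sum_c\bar Z_{ujc}=\sum_{v\in V_j}Z_{uv}
\qquad\text{and}\qquad
\sum_{i<j}\sum_{(u,j,c)\in A_{ij}}c\,\bar Z_{ujc}=\sum_{\{u,v\}\in E}w_{uv}Z_{uv}.
$$

Also $\bar Z$ satisfies (1), since an edge with one end in $Q$ has its other end in $\mathcal N(Q)$. Thus $(X,Z)$ is feasible for LP1 exactly when $(X,\bar Z)$ is feasible for LP2, and their objective values agree.

It remains to show that every solution $(X,Y)$ to LP2 has $Y=\bar Z$ for some $Z\ge0$. The graphs $\mathcal C_{ij}$ share no bins or edges, so they can be treated one at a time. In each of them, (1) holds for all $Q\subseteq A_{ij}$, and the equality constraints give $Y(A_{ij})=Y(A_{ji})=1$. Lemma 1 below therefore provides $Z$. $\square$

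**Lemma 1.** *Let $Y\ge0$ be real weights on the nodes of a finite bipartite graph with sides $L$ and $R$. If $Y(L)=Y(R)$ and $Y(Q)\le Y(\mathcal N(Q))$ for all $Q\subseteq L$, then $Y=\bar Z$ for some edge values $Z\ge0$.*

*Proof.* Choose $Z\ge0$ to minimize

$$
F(Z)=\sum_{a\in L\cup R}(Y_a-\bar Z_a)^2 .
$$

A minimum exists because $F$ is continuous and tends to infinity with the largest entry of $Z\ge0$. Define the residuals $r_a=Y_a-\bar Z_a$ for $a\in L$ and $r_b=\bar Z_b-Y_b$ for $b\in R$. They sum to zero, since $Y(L)=Y(R)$ and $\bar Z(L)=\bar Z(R)$.

For an edge $ab$ with $a\in L$ and $b\in R$, we have $\partial F/\partial Z_{ab}=2(r_b-r_a)$. The variable $Z_{ab}$ can always be raised, and it can be lowered if it is positive. By minimality,

$$
r_a\le r_b,\quad\text{with equality if } Z_{ab}>0. \tag{2}
$$

Let $P\subseteq L$ and $P'\subseteq R$ be the sets of nodes with positive residual. The inequality in (2) gives $\mathcal N(P)\subseteq P'$. The equality shows that an edge of positive value meets $P$ exactly when it meets $P'$, so $\bar Z(P)=\bar Z(P')$. Hence

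$$
r(P\cup P')\;=\;Y(P)-Y(P')\;\le\;Y(P)-Y(\mathcal N(P)). \tag{3}
$$

The right side is at most zero by hypothesis, so no residual is positive. As the residuals sum to zero, they all vanish. $\square$

### 4.2 Separation algorithm

The proof of Theorem 1 is now complete. Inequality (3) was derived without assuming (1), and so it also recovers the separation result of [6]. For the running time alone we quote one result: a convex quadratic function with rational coefficients that attains its minimum on a rational polyhedron can be minimized there exactly in polynomial time [9].

**Theorem 2 ([6]).** *Given rational values $(X,Y)$, one can in polynomial time either find a constraint of LP2 that they violate or certify that they are feasible.*

*Proof.* Test nonnegativity and the equality constraints directly. If they hold, minimize $F$ on each $\mathcal C_{ij}$. If all residuals vanish, then $Y=\bar Z$, so $Y$ satisfies (1). Otherwise some $\mathcal C_{ij}$ has a positive residual, because its residuals sum to zero. Then (3) gives $Y(P)>Y(\mathcal N(P))$. Split $P$ by cost. The pieces have disjoint neighborhoods, so one of them violates (1). $\square$

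When $(X,Y)$ is feasible, the same computation returns a solution $(X,Z)$ to LP1 of equal cost. We do not claim that this algorithm is faster than the minimum-cut algorithm of [6].

## 5 Comparison with Earlier Proofs

Any proof of Lemma 1 yields Theorem 1, so we compare our argument with other routes to that lemma as well as with [6].

**Flows.** The proof in [6] splits each compatibility graph by cost and shows that the two sides of each piece have equal weight. It then builds a capacitated network, bounds all of its cuts, and applies the max-flow min-cut theorem. The cut bound can be made brief, as in the recent presentation [2, Lemma 3.1], but the existence of $Z$ still comes from the quoted theorem. The usual proof of that theorem needs an extremal flow, a residual network, augmentation along paths and a reachability argument. We keep one extremal choice, and (2) replaces the rest.

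**Induction and matchings.** Koperberg [7] proves the lemma from first principles by two inductions. The first finds a spanning forest that still satisfies the hypothesis, with cases according to whether some inequality is tight. The second removes leaves. He also derives the result from Hall's theorem by replicating nodes and passing from rational to real weights. Our proof has no induction and treats real weights directly.

**Duality.** One can apply Farkas' lemma and then decompose an arbitrary dual vector into its level sets. Taking a least-squares minimizer and differentiating is how Farkas' lemma itself is proved in [3]. For this particular vector, the equality in (2) lets us finish with the single level set $\{r>0\}$, so neither Farkas' lemma nor the decomposition is needed.

**Load balancing.** Bernstein, Holm and Rotenberg [1, Section 3.2.1 and Lemma 17] treat unit weights on $L$. They minimize the sum of squared loads on $R$ over all fractional assignments, a formulation they credit to Naor, and read off a set of least expansion. Their argument can be adapted to prove Lemma 1, and it is the nearest to ours. It keeps the equations on $L$ as constraints. One must therefore check that an assignment exists, derive the optimality condition by an exchange between two edges, and trace the most loaded nodes back to the nodes that supply them. Putting both sides into the objective removes these steps: $Z=0$ is admissible, variables move one at a time, and $P$ is given by the signs of the residuals. The saving here is smaller than over the other routes.

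## 6 Conclusions

The equivalence of LP1 and LP2 follows from one nonnegative least-squares fit for each pair of parts. Any best fit to a feasible solution of LP2 is exact and gives a solution of LP1 with the same node variables and cost. Only the constraints obtained by splitting $P$ by cost are needed to see this. The experiments in [6] found that a few simple families of constraints sufficed on biological data, and it would be interesting to learn whether the sets $P$ arising from such data explain why.
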